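\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Inv}{\mathrm{Inv}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\mA}{\mathsf{A}}
\newcommand{\mB}{\mathsf{B}}

\title{Tie-Free Reachability in Solvable Probabilistic Hybrid Automata:\\ Two Variables versus Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Clock-translation turns a solvable probabilistic hybrid automaton into a probabilistic timed automaton whose constants are usually irrational. Reachability is undecidable for such automata, by a construction that detects \emph{ties}: instants at which two clocks are both exactly at a threshold. We ask what can be verified when ties play no role. For two clocks with algebraic or logarithmic constants, we prove that reachability by a tie-free run is decidable, in exponential space in the logarithmic case. Ordinary reachability is decidable for these automata if all constraints are open, or if switches occur at thresholds and a fixed priority resolves ties. In the latter case, and without non-determinism, qualitative PCTL$^*$ is decidable and $\omega$-regular probabilities can be computed to any precision, although they may be transcendental. For three clocks with constants in $\Q(\sqrt2,\sqrt3)$, probability $0$ cannot be distinguished from probability $1$, even if there is no non-determinism and no tie ever occurs.
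\end{abstract}

\section{Introduction}

In many hybrid systems, the value of a variable is determined by the time elapsed since its last reset. Such a \emph{solvable} variable can be replaced by a clock. This is the clock-translation of Henzinger, Ho and Wong-Toi~\cite{HHW}, which Assouramou and Desharnais~\cite{AD} extended to probabilistic hybrid automata (PHAs). They proved that the translation is bisimilar to the original, and inferred that solvable PHAs can be model-checked, since probabilistic timed automata can~\cite{KNSS}. This inference needs rational constants, up to a change of time unit, whereas their thermostat already produces both $\ln 2$ and $\ln 3$. With irrational constants, reachability in timed automata is undecidable~\cite{Puri,Miller}, and three clocks suffice~\cite{Miller}.

Miller's construction tests a counter for zero by observing that two clocks reach thresholds at exactly the same instant. We call this a tie. A controller for two radiators does not look for ties: if both must be switched at once, it serves one and then the other. So one may ask whether the conclusion of~\cite{AD} is right for the systems it was meant for. \emph{Can a clock-translation be model-checked when ties are ignored, or are resolved by a fixed priority?}

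We show that the answer depends on the number of variables. For two clocks whose constants can be compared effectively, tie-free reachability is decidable (Theorem~\ref{th:two}). If switches occur at thresholds, with a fixed priority and no non-determinism, then qualitative PCTL$^*$ is decidable and $\omega$-regular probabilities are approximable (Theorem~\ref{th:prio}). No bound on time or on the number of independent irrational constants is needed, and there may be no finite bisimulation. Both results come from a termination lemma for backward analysis on the real line.

For three clocks with algebraic constants, reachability is undecidable and its probability is not approximable, even for Markov chains that never meet a tie (Theorem~\ref{th:three}). For algebraic constants, the border therefore lies exactly between two and three variables. As a side result, we show that the priority cannot be dropped from the statement on PCTL$^*$ (Proposition~\ref{pr:ties}).

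\section{Clock-translations and ties}

By~\cite[Theorem~3]{AD}, a PHA with $n$ variables, all solvable, is bisimilar to an automaton with $n$ clocks. We work directly with the latter, and take invariants to constrain each variable separately.

\begin{definition}
A \emph{probabilistic timed automaton} (PTA) consists of:
\begin{itemize}
\item a finite set $V$ of modes, $n$ clocks, and a finite set $C\subseteq[0,\infty)$ of real constants, containing $0$ and a positive number;
\item for each mode $v$, an invariant $\Inv(v)$, which is a product of $n$ finite unions of intervals with endpoints in $C\cup\{\infty\}$;
\item for each mode, finitely many rational probability distributions over pairs $(v',R)$, where $v'\in V$ and $R$ is a set of clocks to reset; each distribution has a precondition, which is a boolean combination of comparisons of a clock with a constant;
\item an initial state, in which at least one clock is $0$.
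\end{itemize}
\end{definition}

A state is a mode with a valuation in its invariant. A flow transition advances all clocks at rate $1$ within the invariant. A discrete transition draws $(v',R)$ from a distribution whose precondition holds. We assume that preconditions ensure the invariant of every outcome. A \emph{run} is a sequence of flows and of outcomes of positive probability. Thus a run reaches a mode if and only if some scheduler reaches it with positive probability. Every PTA is itself a solvable PHA, since real constants are allowed in~\cite{AD}.

We call the constants \emph{comparable} if one can decide the sign of any integer linear combination of them. In all assumptions of this kind, the initial clock values are included. Real algebraic numbers are comparable. So are \emph{logarithmic} constants, by which we mean numbers $r$ and $r\ln s$ with $r,s$ rational, given in binary; this follows from~\eqref{eq:baker} below. Flows $\dot x=ax+b$ with rational coefficients, thresholds and starting values translate to logarithmic constants.

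\begin{definition}
A \emph{tie} is a state in which two distinct clocks have values in $C\setminus\{0\}$. A run is \emph{tie-free} if it takes no discrete transition from a tie. A PTA is:
\begin{itemize}
\item \emph{open} if its invariants and preconditions are open subsets of $[0,\infty)^n$;
\item \emph{triggered} if each invariant is a box $\prod_i[0,a_i]$ with $0<a_i<\infty$, and the union of the preconditions of the mode is its \emph{exit set}, the part of the box where some clock is at its bound $a_i$;
\item \emph{Markovian} if it is triggered and the preconditions of each mode are disjoint.
\end{itemize}
A triggered PTA with two clocks $t_x,t_y$ is \emph{prioritised} if, in each mode with invariant $[0,a]\times[0,b]$, every precondition agrees on the side $t_x=a$ with a boolean combination of predicates $t_y\le c$, and on the rest of the exit set with a boolean combination of predicates $t_x<c$.
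\end{definition}

A prioritised PTA treats a tie as though $t_x$ had arrived slightly earlier. A Markovian PTA defines a Markov chain whose steps are its discrete transitions. We interpret temporal properties on this chain, with modes as atomic propositions. \emph{Qualitative} formulas use only the thresholds $>0$ and $=1$.

\begin{example}\label{ex:therm}
The thermostat of~\cite{AD} starts on, at temperature $2$. It heats according to $\dot x=-x+5$ until $x=3$, then cools according to $\dot x=-x$ until $x=1$. It then attempts to restart, and breaks down with probability $0.1$. Put beside it a second, independent thermostat, identical except that it heats according to $\dot y=-y+4$. Serve the first one first when both must switch, and enter an absorbing mode at the first breakdown. The clock-translation is a prioritised Markovian PTA with positive constants $\ln\frac32$, $\ln2$ and $\ln3$.
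\end{example}

\section{Analysis of automata with two variables}

The \emph{phase} of a state with two clocks is $d=t_x-t_y$. Flows preserve it, so it can be treated as a counter, as is done for integer constants in~\cite{HOW}. Here the counter may range over a dense set. We first show that backward analysis of such a counter terminates nevertheless.

\subsection{A termination lemma}

Let $Q$ be a finite set. Let $E\subseteq\R$ be finite, with $0\in E=-E$ and $M:=\max E>0$. An \emph{$E$-interval} is a non-empty interval, possibly a point, whose finite endpoints are in $E$. An \emph{interval system} gives a finite union $Z_q^0$ of $E$-intervals for each $q\in Q$, and finitely many rules
\[ Z_q\supseteq (Z_{q'}+L)\cap I, \]
where $L$ and $I$ are $E$-intervals. Step $k+1$ of its iteration defines $Z_q^{k+1}$ as the union of $Z_q^k$ and of the sets $(Z^k_{q'}+L)\cap I$, over all rules for $q$. Each $Z^k_q$ has finitely many connected components, and their finite endpoints are sums of $k+1$ elements of $E$.

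Let $\lambda(n)$ be the least positive sum of $n$ elements of $E$, and put
\[
m(j)=|Q|\Big(\Big\lfloor\frac{2M}{\lambda(2j+4)}\Big\rfloor+1\Big),\qquad
F(j)=j+2+3|Q||E|+m(j)\Big(\Big\lceil\frac{2M|Q|}{\lambda(m(j))}\Big\rceil+5\Big).
\]

\begin{lemma}\label{le:term}
Suppose that, for all $q$ and $k$,
\begin{enumerate}
\item[(i)] the finite endpoints of the components of $Z^k_q$ lie in $[-M,M]$;
\item[(ii)] the isolated points of $Z^k_q$ lie in $E$.
\end{enumerate}
Then the iteration is stationary from step $N$ on, where $N$ is obtained by applying $F$ to $0$ a total of $3|Q||E|+1$ times.
\end{lemma}

\begin{proof}
For $q\in Q$ and $e\in E$, consider three statements: $Z_q$ contains $e$; it contains some $(e-\eta,e)$; it contains some $(e,e+\eta)$, with $\eta>0$. Step $k$ is \emph{quiet} if none of these statements is false for $Z^{k-1}$ and true for $Z^k$. At most $3|Q||E|$ steps are not quiet.

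Fix $j\ge0$ and put $k_0=j+1$. Suppose that each of the steps $k_0,\dots,k_1$ is quiet and changes $Z$. We will show that $k_1<F(j)$. This suffices: one of the ranges $(F^i(0),F^{i+1}(0)]$, for $0\le i\le 3|Q||E|$, has only quiet steps, so one of its steps changes nothing.

Put $\delta=\lambda(2k_0+2)$, $n=\lfloor 2M/\delta\rfloor+1$ and $m=|Q|n=m(j)$. A \emph{piece} of $Z_q^{k+1}$ is an interval $D=(J+L)\cap I$, where $J$ is a component of $Z^k_{q'}$ and $q',L,I$ come from a rule for $q$. For $k_0\le k<k_1$,
\begin{equation}\label{eq:point}
D\not\subseteq Z_q^k \quad\text{implies that $J$ is not a point.}
\end{equation}
Indeed, if $J$ is a point, it lies in $E$ by (ii). It then lies in $Z^{k-1}_{q'}$ because step $k$ is quiet, and so $D\subseteq Z^k_q$.

\smallskip\noindent
\emph{Step 1: for $k_0\le k\le k_1$, every component of $Z_q^k$ is a point or has length at least $\delta$.}
For $k=k_0$ this follows from the definition of $\delta$. Assume it for $k$, and take a component of $Z_q^{k+1}$ of positive length. If it contains a component of $Z_q^k$ of positive length, we are done. Otherwise it contains a piece $D$ of positive length that meets $Z_q^k$ in finitely many points. As step $k+1$ is quiet, no endpoint of $D$ lies in $E$. Hence the intersection with $I$ has not shortened $J+L$, and $D$ is at least as long as $J$. By~\eqref{eq:point} and induction, $J$ has length at least $\delta$.

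\smallskip\noindent
\emph{Step 2: new endpoints form chains.}
Call a real number $b$ a \emph{new right end} of $Z_q^k$ if it is the supremum of a component of positive length, and $Z_q^{k-1}$ contains no interval $(b-\eta,b)$. New left ends are defined, and treated, symmetrically.

Let $b$ be a new right end of $Z_q^{k+1}$, with $k_0\le k<k_1$. Then $b=\sup D$ for a piece $D=(J+L)\cap I$ of positive length, and $D\not\subseteq Z_q^k$. Quietness gives $b\notin E$, so $b=\sup J+\sup L$. By~\eqref{eq:point}, $J$ has positive length. If $Z_{q'}^{k-1}$ contained an interval $(\sup J-\eta,\sup J)$, the same rule would put an interval $(b-\eta',b)$ into $Z_q^k$. Hence $\sup J$ is a new right end of $Z^k_{q'}$.

\smallskip\noindent
\emph{Step 3: chains are short.}
Let $k^*$ be the last step in $(k_0,k_1]$ with a new end, say a right end, or $k^*=k_0$ if there is none. If $k^*>k_0$, Step~2 gives new right ends $b_i$ of sets $Z^i_{q_i}$, for $k_0\le i\le k^*$, with $b_{i+1}-b_i\in E$. By Step~1, $(b_i-\delta,b_i)\subseteq Z^i_{q_i}$.

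Divide $[-M,M]$ into $n$ bins of length $2M/n<\delta$. Classify each index $i$ by $q_i$ and by the bin of $b_i$; there are $m$ classes. If $i<i'$ are in the same class, then $b_i<b_{i'}$, since otherwise $b_{i'}\in(b_i-\delta,b_i]$ would not be new. Every block of $m+1$ consecutive indices contains two of the same class, and for these $b_{i'}-b_i\ge\lambda(m)$. The total increase, summed over all classes, is at most $2M|Q|$. Cutting the chain into successive blocks that share only their extremities, we obtain
\[ k^*-k_0< m\big(2M|Q|/\lambda(m)+1\big). \]

\smallskip\noindent
\emph{Step 4: the remaining steps.}
The steps in $(k^*,k_1]$ create no new end and, being quiet, no isolated point. So $Z^k_q$ remains a union of the points and open intervals into which the endpoints of $Z_q^{k^*}$ cut $\R$. By Step~1, (i) and (ii), there are at most $2n+|E|$ such endpoints. Each step adds at least one of these parts, whence $k_1-k^*\le|Q|(4n+2|E|+1)$. Together with Step~3, this gives $k_1<F(j)$.
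\end{proof}

\subsection{Tie-free reachability}

In this subsection, preconditions and non-determinism are unrestricted.

\begin{theorem}\label{th:two}
For PTAs with two clocks and comparable constants, it is decidable whether a given mode is reachable by a tie-free run. For logarithmic constants, the problem is in \textup{EXPSPACE}.
\end{theorem}

\begin{proof}
\emph{Step 1: the interval system.}
The constants cut $[0,\infty)$ into singletons and open intervals, ordered from left to right. A \emph{cell} is a product $\kappa=A\times B$ of two of them; its set of phases is $A-B$. Let $Q$ consist of the pairs $(v,\kappa)$ such that $\kappa\subseteq\Inv(v)$ and $\kappa$ is not a tie. Let $E=C-C$. Put $Z^0_{v,\kappa}=A-B$ if $v$ is the target, and $Z^0_{v,\kappa}=\emptyset$ otherwise. There are two kinds of rules between elements of $Q$.
\begin{itemize}
\item Let $\kappa'=A'\times B'\ne\kappa$, with $A\le A'\neq\{0\}$ and $B\le B'\ne\{0\}$. If the smallest rectangle containing $\kappa$ and $\kappa'$ lies in $\Inv(v)$, we add the rule
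\[ Z_{v,\kappa}\supseteq Z_{v,\kappa'}\cap(A-B). \]
\item Let $(v',R)$ be an outcome of a distribution of $v$ enabled in $\kappa$, and let $\kappa'$ be the image of $\kappa$ under the reset. We add the rule
\[ Z_{v,\kappa}\supseteq Z_{v',\kappa'}+L, \]
where $L$ is $\{0\}$, $A$, $-B$ or $A-B$ according as $R$ is $\emptyset$, $\{t_x\}$, $\{t_y\}$ or $\{t_x,t_y\}$.
\end{itemize}

Then $\bigcup_kZ^k_{v,\kappa}$ is the set of phases of those states of $(v,\kappa)$ from which a tie-free run reaches the target. Indeed, in a rule of the first kind, a state of $\kappa$ can flow to any state of $\kappa'$ with the same phase. In a rule of the second kind, the predecessors in $\kappa$ of a state of $\kappa'$ with phase $d'$ have exactly the phases $d'+L$. So every phase produced is correct. Conversely, take a tie-free run, stopped on entering the target, and merge consecutive flows. Each discrete transition is an instance of the second rule. Each flow stays in its cell or, because invariants are products, is an instance of the first. Finally, the initial state has a zero clock, so it is not a tie, and it is determined by its mode, cell and phase.

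\smallskip\noindent
\emph{Step 2: termination.}
We check the hypotheses of Lemma~\ref{le:term} by induction on $k$. We always have $Z^k_{v,A\times B}\subseteq A-B$. So in a rule with a reset, each finite endpoint is the sum of a number in $[0,M]$ and a number in $[-M,0]$. The other rules only copy endpoints or introduce endpoints from $E$. This gives (i).

If $\kappa$ is a single point, then $Z^k_{v,\kappa}\subseteq E$. Otherwise we claim that $Z^k_{v,\kappa}$ is open, which gives (ii). The interval $A-B$ is open. In a rule of the first kind, $\kappa'$ has positive coordinates and is not a tie, so it is not a point. In a rule of the second kind, either $\kappa'$ is not a point, or an open factor of $\kappa$ has been reset and $L$ is open. In every case the right-hand side is open. Hence the iteration terminates, and it is effective for comparable constants.

\smallskip\noindent
\emph{Step 3: complexity.}
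We use the following case of Baker's theorem~\cite{Baker}. Let $g\ge2$, let $s_1,\dots,s_g$ be positive rationals of height at most $h_1\ge4$, and let $r_0,\dots,r_g$ be rationals of height at most $h_2\ge4$. If $\Lambda=r_0+\sum_i r_i\ln s_i$ is not zero, then
\begin{equation}\label{eq:baker}
|\Lambda|>(h_2\Omega)^{-(16g)^{200g}\,\Omega\ln\Omega},\qquad \Omega=(\ln h_1)^g.
\end{equation}
For an automaton of size $\sigma$ with logarithmic constants, this gives $\lambda(n)\ge(n+1)^{-2^{\mathrm{poly}(\sigma)}}$, and so $F(j)+2\le(j+2)^{2^{\mathrm{poly}(\sigma)}}$. Since $|Q||E|$ is polynomial in $\sigma$, the bound $N$ is doubly exponential.

Rules distribute over unions, so it suffices to guess an initial interval and to apply at most $N$ rules to it, guessed one at a time. Its endpoints are integer combinations of the constants, with coefficients of exponentially many bits. By~\eqref{eq:baker}, exponentially many bits of precision suffice to compare them. We conclude by Savitch's theorem.
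\end{proof}

\begin{corollary}
Reachability is decidable for open PTAs with two clocks and comparable constants, and is in \textup{EXPSPACE} for logarithmic constants.
\end{corollary}

\begin{proof}
Fix the outcomes of the $k$ discrete transitions of a run to the target. The vectors of delays that realise them form a non-empty open subset of $[0,\infty)^k$. Those that take a transition from a tie lie on finitely many hyperplanes. So some such run is tie-free.
\end{proof}

\subsection{Model-checking under a fixed priority}

We say that an interval is \emph{half-open} if it has the form $[r,s)$, $(-\infty,s)$, $[r,\infty)$ or $\R$. Let $\cH$ be the boolean algebra of subsets of $V\times\R$ whose section at each mode is a finite union of half-open intervals, with finite endpoints in the additive group generated by $C$.

Consider a prioritised PTA. In a mode with invariant $[0,a]\times[0,b]$, a state of phase $d$ flows to the exit point
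\[ t_x=\max(0,\min(a,d+b)),\qquad t_y=\max(0,\min(b,a-d)). \]
We use these formulas for all $d\in\R$. The side $t_x=a$ corresponds to $d\ge a-b$. Each predicate $t_y\le c$ or $t_x<c$ defines a half-open interval of phases or the empty set. So the preconditions define sets of $\cH$.

The next phase is $t_x-t_y$, $-t_y$, $t_x$ or $0$, depending on the reset. As a function of $d$, it is constant on $(-\infty,-b)$ and on $[a,\infty)$. It is a constant or a translation on each of $[-b,a-b)$ and $[a-b,a)$. The automaton is therefore described by finitely many \emph{branches}
\[ (v,d)\to(v',f(d)),\qquad d\in I, \]
where $I$ is half-open, and either $f$ is constant, or $f$ is a translation and $I$ is bounded.

\begin{lemma}\label{le:pre}
Consider finitely many branches with comparable constants, and let $T\in\cH$. The set $\Diamond T$ of states that have a path to $T$ is in $\cH$ and is computable. One can also compute $N$ such that every state of $\Diamond T$ has such a path of length at most $N$.
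\end{lemma}

\begin{proof}
Let $Z_v^0$ be the section of $T$ at $v$. A branch with $f(d)=d+c$ gives the rule $Z_v\supseteq(Z_{v'}+\{-c\})\cap I$. A branch with $f(d)=c$ gives an auxiliary set $Z_*$, initially empty, and the rules
\[ Z_*\supseteq Z_{v'}\cap\{c\},\qquad Z_v\supseteq(Z_*+\R)\cap I. \]
Let $E$ contain $C$, all these numbers and endpoints, and their opposites. Each $Z_v^k$ is a finite union of half-open intervals, and $Z^k_*\subseteq\{c\}$, so (ii) holds. Each $Z_v^k$ consists of $Z_v^0$, of whole domains $I$ and of subsets of bounded domains $I$, so (i) holds. Lemma~\ref{le:term} applies. The limits of the $Z^k_v$ are the sections of $\Diamond T$, and points of $Z_v^k$ have paths of length at most $k$.
\end{proof}

\begin{theorem}\label{th:prio}
Let $H$ be a prioritised PTA with two clocks and comparable constants.
\begin{enumerate}
\item Reachability of a mode is decidable, and is in \textup{EXPSPACE} for logarithmic constants.
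\item If $H$ is Markovian, the probability of any $\omega$-regular property of modes can be computed to any precision, and qualitative \textup{PCTL}$^*$ model-checking is decidable.
\end{enumerate}
\end{theorem}

\begin{proof}
The first claim follows from Lemma~\ref{le:pre} and Step~3 of the proof of Theorem~\ref{th:two}.

For the second, consider more generally an $\omega$-regular property whose atomic propositions are sets of $\cH$. Split the domains of the branches according to these sets, and take the product with a deterministic Muller automaton for the property. The result is again given by finitely many branches, each with a rational probability at least some $p>0$. The property now depends only on the set of modes visited infinitely often.

For a set $W$ of modes, let $S_W$ be the set of states from which exactly the modes of $W$ are reachable. Let $G_W$ be the set of states of $S_W$ from which no path leaves $S_W$, and let $G=\bigcup_W G_W$. By Lemma~\ref{le:pre}, these are computable members of $\cH$. Every state has a path to $G$: among the states that it can reach, take one whose set of reachable modes is minimal.

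Let $N$ be a bound from Lemma~\ref{le:pre} that is valid for the target $G$ and for each mode. From any state, the probability of avoiding $G$ for $jN$ steps is at most $(1-p^N)^j$. Once in $G_W$, the chain stays there, and at every step it has probability at least $p^N$ of visiting a given mode of $W$ within $N$ steps. So the set of modes visited infinitely often is almost surely $W$.

Let $G^+$ be the union of the $G_W$ with $W$ accepting, and $G^-=G\setminus G^+$. The probability of the property is that of reaching $G^+$. Unfolding $jN$ steps computes it within $(1-p^N)^j$. It is positive exactly on $\Diamond G^+$, and equals $1$ exactly outside $\Diamond G^-$. Restricted to the initial state of the Muller automaton, these sets are computable members of $\cH$. They can thus serve as atomic propositions in turn, and induction on the formula decides qualitative PCTL$^*$.
\end{proof}

\begin{example}
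In Example~\ref{ex:therm}, the thermostats attempt to restart at times $\ln(\frac92\,6^n)$ and $\ln(6\cdot9^h)$ respectively, for $n,h\ge0$. These times never coincide, by unique factorisation. Put $\omega=\ln6/\ln9$ and $\rho=\ln\frac{27}4/\ln 9$. Exactly $\lfloor n\omega+\rho\rfloor$ attempts of the second thermostat precede attempt $n$ of the first. So the first one breaks down first with probability
\[
\sum_{n\ge0}0.1\cdot0.9^{\,n+\lfloor n\omega+\rho\rfloor}=1-\frac{\Phi(0.9,0.9)}{90},
\qquad \Phi(z_1,z_2)=\sum_{n\ge1}\sum_{h=1}^{\lfloor n\omega+\rho\rfloor}z_1^nz_2^h .
\]
Bugeaud and Laurent~\cite[Theorem~1.1]{BL} proved that $\Phi(z_1,z_2)$ is transcendental when $0\le\omega,\rho<1$, $\omega$ is irrational, and $z_1,z_2$ are non-zero algebraic numbers with $|z_1|<1$ and $|z_1z_2^\omega|<1$. Hence this probability is transcendental, and the chain has no finite bisimulation quotient.
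\end{example}

\section{Limits of the analysis}

In this section we simulate two-counter machines, whose halting problem from zero counters is undecidable~\cite{Minsky}.

\subsection{Clocks as registers}

Suppose that every clock is reset whenever it reaches $1$. Differences of clocks are then constant modulo $1$. To add an irrational number $\gamma$ to a clock modulo $1$, we let it run once up to $2-\{\gamma\}$ before resetting it, where $\{\gamma\}$ is the fractional part. To compare $t_j-t_i$ modulo $1$ with a constant, we inspect $t_j$ when $t_i=1$. So a Markovian PTA with $n$ clocks can run any finite program with $n-1$ registers in $\R/\Z$ that uses such additions, such comparisons and coin tosses.

\subsection{Three variables without ties}

\begin{theorem}\label{th:three}
From a two-counter machine $\mathcal M$, one can compute a Markovian PTA with three clocks and constants in $\Q(\sqrt2,\sqrt3)$ in which no tie is reachable, with a mode \emph{halt} that is reached with probability $1$ if $\mathcal M$ halts and is unreachable otherwise.
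\end{theorem}

The automaton cannot test equality and has no spare register to hold a tolerance. Instead it builds a very small step, as the difference between the first returns of two rotations to a small window. It then counts by moving in multiples of that step.

\begin{proof}
Let $\alpha=-10\sqrt2$ and $\beta=-10\sqrt3$. The clocks $t_0,t_1,t_2$ start at $(0,\frac15,\frac25)$. The registers are $X=t_1-t_0$ and $Y=t_2-t_1$ modulo $1$, represented in $(-\frac12,\frac12]$. The program will only add $\pm\alpha$ or $\pm\beta$ to a register, and compare $X$, $Y$ or $X+Y$ modulo $1$ with multiples of $\frac14$. All constants therefore lie in $\Gamma=\frac14\Z+\alpha\Z+\beta\Z$. The difference of two distinct clocks always lies in $\{\pm\frac15,\pm\frac25\}+\Gamma$, which is disjoint from $\Gamma$. So no tie is reachable.

\smallskip\noindent
\emph{Step 1: moves.}
There is a constant $K$ such that, for $\gamma\in\{\pm\alpha,\pm\beta\}$,
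\begin{equation}\label{eq:hit}
\text{every open interval of length $s\le1$ contains some $k\gamma-l$ with $k,l\in\Z$, $1\le k\le K/s$.}
\end{equation}
Indeed, $\gamma$ has bounded partial quotients, so for suitable $K$ it has a convergent with denominator $q\in(3/s,K/s]$. Modulo $1$, every multiple of $1/q$ is within $1/q$ of one of $\gamma,\dots,q\gamma$.

Fix an integer $m\ge3K$. The \emph{move} $\mA(\gamma)$ is the following procedure.
\begin{enumerate}
\item Check that $X$ and $X+Y$ lie in $(0,\frac14)$ modulo $1$.
\item Add $(\gamma,-2\gamma)$ to $(X,Y)$, and repeat until $X$ and $X+Y$ lie in $(0,\frac12)$ modulo $1$.
\item Check that the number $k\ge1$ of additions was a multiple of $m$.
\end{enumerate}
Suppose that the first check succeeds. The \emph{window} of the move is the interval $(-X,X+Y)$ at that moment. It contains $0$ and has length $s=2X+Y<\frac12$. Each addition increases $X$ by $\gamma$ and decreases $X+Y$ by $\gamma$, so their sum remains $s$ modulo $1$. When both lie in $(0,\frac12)$, their sum is exactly $s$. Hence the loop stops at the least $k\ge1$ for which some $\varepsilon=k\gamma-l$ lies in the window, and the move adds exactly $\varepsilon(1,-2)$ to $(X,Y)$. It preserves $2X+Y$.

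We have $|\varepsilon|<s$, and $k\le K/s$ by~\eqref{eq:hit}. Also $k$ and $l$ are coprime, since otherwise $\varepsilon/\gcd(k,l)$ would be an earlier point of the window. If $\gamma=\pm\alpha$, we write $\varepsilon=\pm(k\alpha-l)$ with the same sign, renaming $l$ if needed, and call $(k,l)$ the \emph{type} of the move. We do the same for $\pm\beta$.

The move $\mB(\gamma)$ is defined by exchanging $X$ and $Y$. It adds $\varepsilon(-2,1)$, and its window has length $X+2Y$. Moves will be made only in the \emph{pairs}
\[
\mA^+=\mA(\alpha);\mA(-\beta),\qquad \mA^-=\mA(\beta);\mA(-\alpha),
\]
and in the corresponding pairs $\mB^+$ and $\mB^-$.

\smallskip\noindent
\emph{Step 2: the step cannot change.}
Consider a sequence of pairs in which no check fails. We claim that all its $\pm\alpha$-moves have the same type, and so do all its $\pm\beta$-moves.

The two moves of a pair have the same window length. Let $s$ and $\tilde s$ be the lengths for two consecutive pairs. They are equal if the pairs use the same letter. Otherwise, between the pairs, one register is positive by the exit condition of the first and the other by the entry check of the second. The two lengths are $2X+Y$ and $X+2Y$, so $\frac12\le s/\tilde s\le2$. If $(k,l)$ and $(\tilde k,\tilde l)$ are the types of the two $\pm\alpha$-moves, then
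\[
|k\tilde l-\tilde kl|=\big|\tilde k(k\alpha-l)-k(\tilde k\alpha-\tilde l)\big|
<K\Big(\frac s{\tilde s}+\frac{\tilde s}s\Big)\le\frac52K<m .
\]
This integer is divisible by $m$, because $k$ and $\tilde k$ are. So it is zero, and the types are equal by coprimality. The argument for $\beta$ is the same.

There are thus numbers $\theta$ and $\theta'$, fixed along the sequence, such that $\varepsilon=\pm\theta$ in every $\pm\alpha$-move and $\varepsilon=\pm\theta'$ in every $\pm\beta$-move. Put $u=\theta-\theta'$. Then $\mA^\pm$ adds $\pm u(1,-2)$, and $\mB^\pm$ adds $\pm u(-2,1)$.

\smallskip\noindent
\emph{Step 3: the program.}
We have three operations on $X$, none of which changes $Y$:
\begin{itemize}
\item the increment $\mA^-;\mB^-;\mB^-$ adds $3u$;
\item the decrement $\mA^+;\mB^+;\mB^+$ subtracts $3u$;
\item the test $\mB^+;\mB^-$ restores $X$, and determines whether $X<2\theta$ by reading the sign of that register after its first move.
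\end{itemize}
The operations on $Y$ are symmetric.

The program makes repeated \emph{attempts}. An attempt first adds $\alpha$ to $X$ for as long as a fair coin shows heads, and then does the same for $Y$. Let $(X_0,Y_0)$ be the result. Next, for each register, it checks that the test answers ``below $2\theta$'', increments, checks that the test answers ``above $2\theta$'', and decrements. Finally it runs $\mathcal M$ with these operations, reading ``below'' as ``zero'', and enters \emph{halt} if $\mathcal M$ halts. Whenever any check fails, a new attempt starts.

If the initial checks succeed, then $X_0<2\theta<X_0+3u$, so $u>0$. For an integer $i\ge0$, we therefore have $X_0+3ui<2\theta$ if and only if $i=0$. The same holds for $Y$. By Step~2, the simulation is exact as long as no check fails. So \emph{halt} is unreachable if $\mathcal M$ does not halt. If $\mathcal M$ halts, every attempt almost surely ends, by halting or by failing.

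\smallskip\noindent
\emph{Step 4: some attempts succeed.}
Suppose that $\mathcal M$ halts, with counters bounded by $T\ge1$. Consider the positive solutions of the Pell equation $l^2-200k^2=1$ with $m\mid k$. The numbers $\theta=k\alpha+l$ that they give are the positive powers of a unit $\eta\in(0,1)$ of $\Q(\sqrt2)$. They satisfy $k\theta=k/(l+10\sqrt2\,k)<1/28$. For $0<\tilde k<k$ and $\tilde l\in\Z$, the number $k(\tilde k\alpha-\tilde l)-\tilde k\theta$ is a non-zero integer, since $k$ and $l$ are coprime. Hence
\begin{equation}\label{eq:first}
|\tilde k\alpha-\tilde l|>1/k-\theta>27\theta .
\end{equation}
Likewise, $l^2-300k^2=1$ with $m\mid k$ gives numbers $\theta'=k\beta+l$. They are the positive powers of a unit $\eta'\in(0,1)$ of $\Q(\sqrt3)$, and they satisfy the analogue of~\eqref{eq:first}.

A common positive power of $\eta$ and $\eta'$ would be a rational unit in $(0,1)$, so $\ln\eta/\ln\eta'$ is irrational. By Kronecker's theorem, we can choose $\theta$ and $\theta'$ with
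\[ \theta<\frac1{32},\qquad 0<u=\theta-\theta'<\frac{\theta}{6T+18}. \]

Let $X_0,Y_0\in(2\theta-3u,2\theta)$. We show by induction that all moves succeed with these values of $\theta$ and $\theta'$. At the start of a pair, both registers are within $(3T+9)u<\theta/2$ of $2\theta$. So the window length is less than $8\theta<\frac14$, and the entry checks of both moves succeed. The first window contains $\theta$ and $\theta'$. The second extends further to the left than the first, so it contains $-\theta$ and $-\theta'$. Since $8\theta<27\theta'$, inequality~\eqref{eq:first} and its analogue exclude any earlier point of either window. The numbers of additions are therefore those of the chosen solutions, which are multiples of $m$. The initial tests give the expected answers by the choice of $X_0$ and $Y_0$, and the attempt reaches \emph{halt}.

By~\eqref{eq:hit}, at most $K/(3u)$ additions of $\alpha$ bring a register from any value into $(2\theta-3u,2\theta)$. So each attempt succeeds with probability bounded away from $0$, whatever happened before, and \emph{halt} is reached almost surely.
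\end{proof}

\subsection{Two variables with ties}

The last construction checks zero tests in side branches, a device that goes back at least to Lincoln et al.~\cite{LMSS}.

\begin{proposition}\label{pr:ties}
Qualitative \textup{PCTL} model-checking is undecidable for Markovian PTAs with two clocks and logarithmic constants, if they are not required to be prioritised.
\end{proposition}

\begin{proof}
Take $\ln2$ as the time unit, and let $\alpha=\ln3/\ln2$ and $\beta=\ln5/\ln2$. All constants will then be logarithms of rationals. Counters $(i,j)$ are stored in the single register as $z=i\alpha+j\beta$. A tie detects $z=0$, which means $i=j=0$ because $1,\alpha,\beta$ are linearly independent over $\Q$.

For an instruction ``if $i=0$ then jump, else decrement $i$'', the program chooses the branch by a coin toss, performs it, and enters a mode labelled \emph{claim}. A second toss either resumes the simulation or starts an audit that never returns to it. An audit repeatedly tests $z$, entering the absorbing mode \emph{ok} if $z=0$ and making a subtraction otherwise. After the zero branch it subtracts $\beta$. After the other branch it subtracts $\alpha$ or $\beta$ at random. If all earlier choices were correct, \emph{ok} is reachable in this audit exactly when the present choice is correct. Instructions on $j$ are symmetric.

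Label the claim modes and the modes of the audits with \emph{audit}. The machine halts if and only if the initial state satisfies
\[ \mathbb P_{>0}\big[\,(\mathit{claim}\Rightarrow\mathbb P_{>0}[\mathit{audit}\ \mathsf U\ \mathit{ok}])\ \mathsf U\ \mathit{halt}\,\big].\qedhere \]
\end{proof}

\section{Conclusion}

We proved that clock-translation gives a decision procedure for tie-free reachability in solvable PHAs with two variables, provided that the resulting constants are comparable. For prioritised Markovian automata, it also gives qualitative model-checking and approximation of probabilities. With three variables and algebraic constants, neither is possible, even when no tie occurs.

Let us compare these results with earlier work. Puri~\cite{Puri} and Miller~\cite{Miller} established undecidability for irrational constants. Undecidability without exact equality tests is also known for rectangular automata~\cite{HR} and for parametric timed automata~\cite{Doyen}. To our knowledge, Theorem~\ref{th:three} is the first to obtain it with three clocks, fixed constants and no reachable tie. Tan and Wang~\cite{TW} recently proved undecidability for two clocks with two integer parameters. Their problem asks whether suitable constants exist, whereas ours are given. On the positive side, Roohi and Viswanathan~\cite{RV} decide reachability for initialised automata with linear flows when time is bounded. Bouyer et al.~\cite{BBRRV} analyse stochastic hybrid systems in which every cycle contains a reset that erases all variables. Our two-variable results need neither assumption.

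For interval exchanges, the finiteness in Lemma~\ref{le:term} is a classical property of first-return maps~\cite{Keane}. Point-to-interval reachability is also decidable for injective piecewise affine maps with two pieces~\cite{GKO}. Our lemma concerns translations, but needs neither injectivity nor determinism. It does need the iteration to be increasing: the decreasing images of an interval translation map can converge to a Cantor set~\cite{BK}. Once Lemma~\ref{le:pre} is available, the probabilistic part of Theorem~\ref{th:prio} follows the approach to decisive Markov chains of Abdulla, Ben Henda and Mayr~\cite{ABM}.

Several questions remain. For two clocks, we do not decide plain reachability with unrestricted ties, nor exact comparison of a probability with a rational in $(0,1)$. We do not approximate maximal probabilities of non-deterministic prioritised automata, and we have no lower bound matching EXPSPACE. For three clocks, the proof uses the continued fractions of quadratic irrationals, and we do not know whether Theorem~\ref{th:three} holds for logarithmic constants.

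\end{document}
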